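# The Cost of Stale Prices in Asynchronous Stochastic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a strongly convex stochastic resource allocation problem can be solved on an arbitrary asynchronous schedule, with no assumption on delays or worker speeds. For a fixed number $m$ of shared resources, one explicit recursion gives the minimax error of the price and of every worker's decision, up to polylogarithmic factors. The upper bound is attained by an algorithm that does not know the schedule in advance, and it is independent of the dimension of the local decisions. The lower bound holds for all randomized algorithms, with unlimited messages and full knowledge of the schedule. Without any synchrony, the optimal mean squared error after $t$ gradients per worker is $t^{-2/(m+2)}$. If the information available at time $t$ dates from time $t^\gamma$ and the number of workers is fixed, it is $t^{-2/(2+m(1-\gamma))}$. With $t^{m/2}$ workers, a single price broadcast restores the rate $1/t$.

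**Keywords:** Distributed resource allocation, asynchronous algorithms, unbounded delays, minimax lower bounds.

## I. Introduction

Consider $n\ge2$ workers that share $m$ resources through a server and wish to solve

$$
\min_{\theta_i\in\mathcal C_i}\ \frac1n\sum_{i=1}^n f_i(\theta_i)+\psi\Big(\frac1n\sum_{i=1}^nA_i\theta_i\Big),\qquad f_i(\theta)=\mathbb E[\ell_i(\theta;Z_i)].\tag{1}
$$

The decision $\theta_i\in\mathbb R^d$ consumes the resources $A_i\theta_i\in\mathbb R^m$. The closed proper convex function $\psi$ encodes the budget, either as the indicator of a convex set or as a penalty. The data $\mathcal C_i,A_i,\psi$ are known, while $f_i$ is accessible only to worker $i$, through stochastic gradients. Problems of this form arise in rate control [2] and demand response [3]. Our interest is in systems with few resources, many workers and complex local decisions.

The usual way to decompose (1) is to let the server post a price for each resource [4]. In an asynchronous system [5], a worker computes with a price that reflects only part of the work done by the others. Existing analyses limit this staleness by synchronizing the dual variables [6], using block structure [7], bounding the delays [8], or fixing periodic update rates [9]. Li, Yemini and Wai [1] recently proved an $O(1/t)$ mean squared error for an asynchronous stochastic primal-dual method on a regularized problem. Their theorem requires bounded delays. It also requires all workers and the server to update equally often in every window of a fixed length.

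These results do not say what is lost when such conditions fail. Lower bounds are known for communication rounds [10], dependency graphs [11] and arbitrary computing speeds [12], but they are dimension-free and do not see the number of resources. In fixed dimension, Duchi, Ruan and Yun [13] studied a single learner that must submit its queries in nonadaptive batches. In (1), each worker is fully adaptive and has its own cost and its own clock. We therefore ask:

> *On a given schedule of computations and messages, how accurately can any algorithm solve (1)?*

We answer this for every schedule. Roughly, a worker that knows the price to within $r$ and wants accuracy $h<r$ must prepare for $(r/h)^m$ possible prices, so only a fraction $(h/r)^m$ of its gradients is useful. A group of workers with fewer than $h^{-2}$ useful gradients in total can hide a common shift of size $h$ in its demand. The price is then uncertain by $h$ times the group's share of the market. These two statements form a recursion, and our contributions concern its solution.

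- We give an algorithm, **Asyn-Probe**, whose error matches the recursion on every schedule and at all times (Theorem 1).
- We prove that no algorithm does better, on any schedule (Theorem 2). For fixed $m$ and problem constants, the two bounds differ by a power of $\log(nN)$, where $N$ bounds the number of gradients per worker.
- We solve the recursion for unrestricted asynchrony, growing delays, rare broadcasts and late reporters (Section IV).

To our knowledge, no characterization of this kind was known for resource allocation. Several ingredients are borrowed. The exponent $m/(m+2)$ appears in the batched problem of [13], with the full dimension in place of $m$. Our demand estimator combines multilevel Monte Carlo for parametric problems [15], the multi-resolution estimator of [14], multilevel differences of stochastic gradient outputs [16], and inverse-probability weighting [17]. Our information model follows [11], and hiding a random direction in high dimension is a standard device [11], [18].

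**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$, and the letters $h,g$ always denote scales. Constants $C,c$, and those implied by $\lesssim$ and $\asymp$, depend only on $m$ and the parameters in A1–A2 below, unless stated otherwise. Empty sums are zero.

## II. Problem Statement and Algorithm Design

### A. Preliminaries on Prices and Schedules

For a price $\lambda\in\Lambda:=[-1,1]^m$, define the responses, the demand and the residual by

$$
\theta_i(\lambda)=\arg\min_{\theta\in\mathcal C_i}\{f_i(\theta)+\langle\lambda,A_i\theta\rangle\},\qquad y(\lambda)=\frac1n\sum_iA_i\theta_i(\lambda),\qquad z(\lambda,y)=\lambda-\operatorname{prox}_{\psi^*}(\lambda+y).
$$

If $z(\lambda^\star,y(\lambda^\star))=0$, then $\lambda^\star\in\partial\psi(y(\lambda^\star))$, so $\theta_i^\star=\theta_i(\lambda^\star)$ solves (1).

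In a *call*, worker $i$ chooses $\theta\in\mathcal C_i$ and receives $\nabla\ell_i(\theta;Z_i)$ for a fresh sample $Z_i$. The server acts at times $t=0,\dots,T$. A *schedule* consists of two nondecreasing integer-valued functions for each worker:

- $K_i(t)$ is the number of its calls whose results are delivered to the server by time $t$, with $K_i(0)=0$.
- $s_i(k)\ge0$ is the time of the latest server message that it holds when starting call $k$, with $K_i(s_i(k))<k$.

The schedule is arbitrary but does not depend on the samples. Only calls $k\le K_i(T)$ matter. By monotonicity,

$$
k\le K_i(t)\ \Longrightarrow\ s_i(k)<t.\tag{2}
$$

An *algorithm* chooses query $k$ of worker $i$ as any function of a shared random seed, that worker's earlier answers, and the first $K_j(s_i(k))$ answers of every worker $j$. Its outputs $\hat\lambda(t),\hat\theta_i(t)$ are functions of the seed and the answers delivered by time $t$. We fix $N\ge\max\{2,\max_iK_i(T)\}$ and put $L=\lceil\log_2(4nN)\rceil$.

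**The recursion.** The number of *useful calls* of worker $i$ at scale $h$ is

$$
S_i(t,h)=\sum_{k=1}^{K_i(t)-h^{-2}}\min\Big\{1,\frac{h}{r_i(s_i(k))}\Big\}^m.\tag{3}
$$

The last $h^{-2}$ calls are left out because a local computation of accuracy $h$ takes that long. A nonempty group $J\subseteq[n]$ is *unexplored at $(t,h)$* if $\sum_{j\in J}S_j(t,h)<h^{-2}$. Define

$$
\begin{aligned}
\rho(t)&=\max\{|J|h/n:\ J\text{ is unexplored at }(t,h)\},\\
r_i(t)&=\max\{|J|h/n:\ J\text{ is unexplored at }(t,h),\ i\notin J\},\\
\varepsilon_i(t)&=\max\{h:\ \{i\}\text{ is unexplored at }(t,h)\}.
\end{aligned}\tag{4}
$$

By (2), these formulas define all quantities recursively in $t$, from the schedule alone. We call $r_i(s_i(k))$ the *radius* of call $k$.

The following facts are used throughout.

- $S_i$ is nondecreasing in $t$ and $h$, so the quantities in (4) are nonincreasing in $t$.
- They lie in $[1/(4\sqrt N),1]$, because $S_i(t,h)=0$ for $h\le N^{-1/2}$.
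- Nonempty subsets of unexplored groups are unexplored. Hence $r_i(t)\ge\rho(t)/2$ for all but at most one worker, and

$$
r_i(t)\le\rho(t)\le\frac1n\sum_j\varepsilon_j(t).\tag{5}
$$

### B. The Asyn-Probe Algorithm

Each worker evaluates its response at random prices near the posted one, at all scales in parallel. The server pools these evaluations into a demand curve and clears the market. The parameters are

$$
\Gamma=\lceil C_1L^{3/2}\rceil,\qquad\kappa=C_2L\,\Gamma^{m/2},
$$

where $C_1,C_2$ are large constants. In particular $\kappa\ge\max\{1,D\}$, where $D$ bounds the diameter of each $\mathcal C_i$. Let $\Lambda_h=\Lambda\cap\kappa h\mathbb Z^m$, and let $[\lambda]_h\in\Lambda_h$ be obtained by rounding each coordinate toward zero. Then $[[\lambda]_h]_{2h}=[\lambda]_{2h}$.

**Probes.** The routine $\mathrm{Solve}_i(p,h)$ of Appendix I uses at most $CL/(\kappa h)^2$ calls. It returns a point of $\mathcal C_i$ within $\kappa h$ of $\theta_i(p)$, except with probability at most $1/(2nN^2)$. If $\kappa h\ge D$, it returns a fixed point $\theta_i^0\in\mathcal C_i$ without any call. For $h\le\frac12$, a *probe* at $p\in\Lambda_h$ is the vector

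$$
\mathrm{Solve}_i(p,h)-\mathrm{Solve}_i([p]_{2h},2h).
$$

**Windows.** A worker assigns its calls in turn to the $L$ scales $\frac12,\dots,2^{-L}$. For each such $h$, its whole sequence of calls is cut into consecutive *$h$-windows* of length $h^{-2}/2$. In each $h$-window $W$ it runs Algorithm 2 once, using the calls assigned to $h$. That run probes each nearby grid point with a probability $\pi_W$.

**Estimates.** Let $\Pi_j(t,h)$ be the sum of $\pi_W$ over the $h$-windows of worker $j$ that are fully delivered by time $t$. Let $\hat\Delta_{j,h}(t,\lambda)$ be the sum of the probes at $[\lambda]_h$ in these windows, divided by $\Pi_j(t,h)$. For $I\subseteq[n]$ and a target scale $g$, put

$$
\hat Y_I(t,g,p)=\frac1n\sum_{j\in I}A_j\theta_j^0+\frac1n\sum_{g\le h\le1/2}\ \sum_{j\in I_h}A_j\hat\Delta_{j,h}(t,p).\tag{6}
$$

Here $I_h$ is what remains of $I$ after removing the $\min\{|I|,\lfloor ng/h\rfloor\}$ members with the smallest $S_j(t,h)$, with ties broken by index. Lemma 1 below shows that the denominators used are positive.

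**Clearing.** Given demand estimates $\hat y(g,p)$ and a radius $r$, the routine $\mathrm{Clear}(\hat y,r)$ starts from $c=0$. For $g=\frac12,\frac14,\dots$, as long as $g\ge r$, it replaces $c$ by a minimizer of $\|z(p,\hat y(g,p))\|$ over

$$
\{p\in\Lambda_g:\ \|p-c\|_\infty\le3\Gamma\kappa g\}.
$$

It returns the last $c$.

> **Algorithm 1 (Server, at time $t$)**
>
> 1. Compute (4) from the time stamps $s_j(k)$ of the delivered calls.
> 2. Set $\hat\lambda(t)=\mathrm{Clear}(\hat Y_{[n]}(t,\cdot,\cdot),\rho(t))$.
> 3. Let $\hat\theta_i(t)$ be the projection onto $\mathcal C_i$ of $\theta_i^0+\sum_h\hat\Delta_{i,h}(t,\hat\lambda(t))$, where the sum is over $\max\{\varepsilon_i(t),\rho(t)\}<h\le\frac12$.
> 4. Send $\hat\lambda(t),\rho(t),r_i(t)$ to each worker $i$. If some worker has $r_i(t)<\rho(t)/2$, also send it $\hat Y_{[n]\setminus\{i\}}(t,\cdot,\cdot)$.

> **Algorithm 2 (Worker $i$, in an $h$-window $W$ with first call $k$)**
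>
> 1. Set $t=s_i(k)$, $r_W=\max\{h,r_i(t)\}$ and $\pi_W=(h/r_W)^m$.
> 2. If $r_i(t)\ge\rho(t)/2$, set $c_W=\hat\lambda(t)$. Otherwise set $c_W=\mathrm{Clear}(\hat y,r_W)$, where $\hat y(g,p)=\hat Y_{[n]\setminus\{i\}}(t,g,p)+\frac1nA_i\,\mathrm{Solve}_i(p,g)$.
> 3. Let $P_W=\{p\in\Lambda_h:\|p-c_W\|_\infty\le10\Gamma\kappa r_W\}$. Round $\pi_W|P_W|$ randomly to an adjacent integer, preserving the mean, and draw a uniform subset of $P_W$ of that size.
> 4. Probe the points of this subset and send the results to the server.

No worker ever waits for a message. The only advance information used about the schedule is the bound $N$.

## III. Convergence Analysis

We make two assumptions on the problem and none on the schedule.

**A1.** Each $\mathcal C_i$ is convex and compact with diameter at most $D$, and $\|A_i\|\le1$. Each $f_i$ is $\mu$-strongly convex on $\mathcal C_i$. Its stochastic gradients are unbiased and have norm at most $M$.

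**A2.** Some $\lambda^\star\in\Lambda$ has zero residual, and $\|z(\lambda,y(\lambda))\|\ge\nu\|\lambda-\lambda^\star\|$ for all $\lambda\in\Lambda$, where $\nu>0$.

Under A1, each response $\theta_i(\cdot)$ is $1/\mu$-Lipschitz. The condition $\lambda^\star\in\Lambda$ is a choice of units. The inequality in A2 holds if $\psi^*$ is strongly convex, as it is for affine constraints with the dual regularization of [1], [4]. It also holds without regularization if $-y$ is strongly monotone on $\Lambda$ (Appendix I).

**Theorem 1 (Upper bound).** *Under A1–A2, on every schedule, the following holds with probability at least $1-1/N$. For all $t\le T$ and $i\in[n]$, Asyn-Probe satisfies*

$$
\|\hat\lambda(t)-\lambda^\star\|\le CL^{m+3}\rho(t),\qquad\|\hat\theta_i(t)-\theta_i^\star\|\le CL^{m+3}\big(\varepsilon_i(t)+\rho(t)\big).
$$

**Theorem 2 (Lower bound).** *Let $\mu\le\frac12$, $\nu\le\frac1{18}$, $D\ge8\sqrt m$ and $M\ge5\sqrt m$. For every schedule there are a dimension $d$ and a distribution on instances satisfying A1–A2, with every $f_i$ being $\frac32$-smooth, that have the following property. For every algorithm, each of the $n+1$ events*

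$$
\|\hat\lambda(T)-\lambda^\star\|\ge cL^{-4m-9}\rho(T),\qquad\|\hat\theta_i(T)-\theta_i^\star\|\ge cL^{-4m-9}\big(\varepsilon_i(T)+\rho(T)\big)
$$

*has probability at least $\frac12$.*

The errors of Asyn-Probe are bounded and $\rho(t)^2\gtrsim1/N$, so Theorem 1 also holds in root mean square. The same distribution serves all workers in Theorem 2. For the error metric of [1], we conclude that, up to factors $L^{O(m)}$,

$$
\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\ \mathbb E\Big[\sum_i\|\hat\theta_i(T)-\theta_i^\star\|^2+\|\hat\lambda(T)-\lambda^\star\|^2\Big]\ \asymp\ \sum_i\varepsilon_i(T)^2+n\rho(T)^2 .
$$

### A. Proof Outline for the Upper Bound

The lemmas of this section are proved in the appendices. Call $(I,g)$ *admissible at time $t$* if $g\le\frac12$ and either $I=[n]$ and $g\ge\rho(t)$, or $I=[n]\setminus\{i\}$ and $g\ge r_i(t)$.

**Lemma 1.** *If $C_2$ is large, Algorithm 2 fits in its window. Moreover:*

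*(a) $\Pi_j(t,h)\ge h^2S_j(t,h)$.*

*(b) Let $(I,g)$ be admissible and $h\ge g$. For every integer $k$ with $ng/h<k\le|I|$, the $k$th smallest value of $S_j(t,h)$ over $j\in I$ is at least $k/(4n^2g^2)$.*

Part (b) turns the combinatorial definition (4) into a variance bound. Call a window *centered* if $\|c_W-\lambda^\star\|_\infty\le4\Gamma\kappa r_W$.

**Lemma 2.** *With probability at least $1-1/N$, every run of Solve in a delivered window succeeds and the following holds. Suppose all windows delivered by time $t$ are centered, $g\le\frac12$, and $p\in\Lambda_g$ satisfies $\|p-\lambda^\star\|_\infty\le5\Gamma\kappa g$. Then:*

*(a) If $(I,g)$ is admissible, then $\|\hat Y_I(t,g,p)-\frac1n\sum_{j\in I}A_j\theta_j(p)\|\le CL^{3/2}\kappa g$.*

*(b) If $g>\varepsilon_i(t)$, then $\|\theta_i^0+\sum_{g\le h\le1/2}\hat\Delta_{i,h}(t,p)-\theta_i(p)\|\le CL\kappa g$.*

*The constant $C$ does not depend on $C_1$ or $C_2$.*

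**Proof of Theorem 1.** Work on the event of Lemma 2. We show by induction on $t$ that every window using the message of time $t$ is centered. By (2) and the induction hypothesis, all windows delivered by time $t$ are centered.

Consider a run of Clear based on the data of time $t$, at the server or at a worker. We claim that $\|c-\lambda^\star\|_\infty\le\Gamma\kappa g$ after stage $g$. This holds initially, with $g=1$. At stage $g$, the previous center is within $2\Gamma\kappa g$ of $\lambda^\star$. Hence $[\lambda^\star]_g$ is tested, and every tested point is within $5\Gamma\kappa g$ of $\lambda^\star$. By Lemma 2(a) and the success of Solve, the demand error at each tested point is at most $CL^{3/2}\kappa g$.

The map $z$ is 1-Lipschitz in $y$, and $z(\lambda,y(\lambda))$ is $(2+1/\mu)$-Lipschitz in $\lambda$. Comparing the new center with $[\lambda^\star]_g$ and using A2 gives

$$
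\nu\|c-\lambda^\star\|\le(2+1/\mu)\sqrt m\,\kappa g+2CL^{3/2}\kappa g\le\nu\Gamma\kappa g
$$

for large $C_1$. This proves the claim. Thus $\mathrm{Clear}(\hat y,r)$ ends within $2\Gamma\kappa r$ of $\lambda^\star$ in the sup norm. In both cases of step 2 of Algorithm 2 the window is centered, which closes the induction. Since $\Gamma\kappa\lesssim L^{m+3}$, the price bound follows.

For the decisions, let $e=\max\{\varepsilon_i(t),\rho(t)\}$. If $e\ge\frac12$, the error is at most $D\le2De$. Otherwise let $g\le2e$ be the smallest scale above $e$, and let $p=[\hat\lambda(t)]_g$. Then $\|p-\lambda^\star\|_\infty\le3\Gamma\kappa g$. Lemma 2(b) and the Lipschitz continuity of $\theta_i(\cdot)$ give $\|\hat\theta_i(t)-\theta_i^\star\|\lesssim\Gamma\kappa e$. ∎

### B. Proof Outline for the Lower Bound

We hide a random demand shift in each of a few unexplored groups. The shift is drawn independently for each small cell of prices, and a worker can read it only after spending many calls in that cell. The shifts determine the equilibrium, so an unread shift also hides which cells are worth reading.

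A *layer* $a$ is a triple $(J_a,h_a,t_a)$ of a group, a scale and a time $t_a\le T$. Logarithmically many layers suffice for any schedule.

**Lemma 3.** *There are at most $2L+1$ layers, called loaded, with $J_a$ unexplored at $(t_a,h_a)$, such that:*

*(a) For every $i$ and $t\le T$, some loaded layer has $i\notin J_a$, $t_a\ge t$ and $|J_a|h_a/n\ge r_i(t)/6$.*

*(b) Some loaded layer has $t_a=T$ and $|J_a|h_a/n=\rho(T)$.*

For each value $h$ taken by the $\varepsilon_i(T)$, add the *blank* layer $(\{i:\varepsilon_i(T)=h\},h,T)$. There are $R\le4L$ layers in all. With a small constant $c_0=c_0(m)$, set

$$
w=\frac{c_0}L,\qquad\eta^2=\frac{(w^8/72)^m}{40L},\qquad\delta_a=\eta h_a,\qquad V_a=\lceil\delta_a^{-2}\rceil,\qquad b_a=w^3\delta_a.
$$

Put $\alpha_a=w^7\delta_a$ for loaded layers and $\alpha_a=0$ for blank layers, and let

$$
\beta_a=\frac{w\alpha_a|J_a|}{n(1+Rw^2)}.
$$

**Random data.** For each layer, partition $\mathbb R^m$ into half-open cubes of side $\delta_a$, called *cells*, using a uniformly shifted grid. A cell $Q$ has a center $o_Q$ and a *core*, the concentric closed cube of side $(1-w)\delta_a$. It carries a *payload* $\xi_Q$, uniform on $[-1,1]^m$. For each $j\in J_a$ it also carries a *key* $\sigma_{jQ}$, uniform on $\{\pm d_a^{-1/2}\}^{d_a}$, where $d_a$ is a large multiple of $8V_a$. All these choices are independent.

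**The instance.** A decision is $\theta=(u,(v_a)_a,(x_a)_a)$, with $u,v_a\in\mathbb R^m$ and $x_a\in\mathbb R^{d_a}$. Let $\psi$ be the indicator of $\{0\}$. For every worker, let

$$
A\theta=\tfrac12\Big(u+w\sum_av_a\Big),\qquad\mathcal C=\{\theta:\ \|\theta\|\le4\sqrt m,\ \|v_a-wu\|\le\delta_a,\ \|x_a\|\le\delta_a\ \text{for all }a\}.
$$

Let $\chi_Q:\mathbb R^m\to[0,1]$ be smooth, equal to 1 on the core and supported in the interior of $Q$, with $k$th derivatives $O((w\delta_a)^{-k})$ for $k\le2$. Let $\omega(x)=\varphi(\|x\|^2)$, where $\varphi$ is a fixed smooth function equal to 1 near 0 and to 0 on $[\frac14,\infty)$.

Split the coordinates of $x_a$ into $8V_a$ equal blocks. The sample $Z$ selects one uniform block in each layer, independently. Let $\hat\sigma_{jQ}$ be $8V_a$ times the restriction of $\sigma_{jQ}$ to that block, so that $\mathbb E\hat\sigma_{jQ}=\sigma_{jQ}$. Define

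$$
\ell_j(\theta;Z)=\frac{\|\theta\|^2}2+\sum_{a:\,j\in J_a}\ \sum_{Q\text{ in layer }a}\chi_Q(u)\Big[-b_a\langle\hat\sigma_{jQ},x_a\rangle+\alpha_a\,\omega\Big(\frac{x_a}{b_a}-\sigma_{jQ}\Big)\langle\xi_Q,v_a-wo_Q\rangle\Big].\tag{7}
$$

The first term in brackets reveals the key one block at a time. The second, the *payload term*, is visible only to a query that has nearly matched the key.

Call the instance *clean* if some point $u^\star$ lies in the core of a cell $Q_a^\star$ of every layer and satisfies

$$
u^\star=\sum_a\beta_a\xi_{Q_a^\star}.\tag{8}
$$

**Lemma 4.** *For small $c_0$, the instance is clean with probability at least $0.9$. A clean instance has the properties required in Theorem 2, and $\lambda^\star=-2u^\star$. The $u$-block of every $\theta_j^\star$ is $u^\star$. For $j\in J_a$, its $x_a$-block is $b_a\sigma_{jQ_a^\star}$.*

A call *visits* $Q$ if the $u$-block of its query lies in $Q$. In the *masked run* of an algorithm, the payload term of a cell $Q$ of layer $a$ is deleted from worker $j$'s answer unless $j$ has already visited $Q$ at least $2V_a$ times. We consider only cells that meet the ball of radius $4\sqrt m$.

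**Lemma 5.** *If the $d_a$ are large enough, the following holds with probability at least $0.9$. The masked run equals the true run. Also, whenever $j\in J_a$ has visited a cell $Q$ of layer $a$ fewer than $2V_a$ times, the $x_a$-block of $\hat\theta_j(T)$ is farther than $b_a/2$ from $b_a\sigma_{jQ}$.*

In the masked run, let $G_t$ be the following event: the instance is clean, and for every loaded layer $a$, every $j\in J_a$ visits $Q_a^\star$ fewer than $2V_a$ times in its first $K_j(\min\{t,t_a\})$ calls. These events decrease in $t$.

**Lemma 6.** *Let $a$ be loaded and $t\le t_a$. In the masked run, let $\tilde u$ be either a function of the seed and the answers delivered by time $t$, or the $u$-block of query $k$ of a worker $i\notin J_a$ with $s_i(k)=t$. Then for every $\delta>0$,*

$$
\mathbb P\big(G_t,\ \|\tilde u-u^\star\|_\infty\le\delta\big)\le(6\delta/\beta_a)^m.
$$

**Proof of Theorem 2.** Consider the masked run. For any layer $a$ and $j\in J_a$, let $X_{ja}$ count the calls $k\le K_j(t_a)-h_a^{-2}$ of worker $j$ that visit $Q_a^\star$ and for which $G_{s_j(k)}$ holds.

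For a given call $k$, Lemma 3(a) supplies a loaded layer $a'$ with $j\notin J_{a'}$, $t_{a'}\ge s_j(k)$ and $\beta_{a'}\ge w^8\eta\,r_j(s_j(k))/12$. A visit to $Q_a^\star$ comes within $\delta_a$ of $u^\star$. We apply Lemma 6 to $a'$ with $\delta=\delta_a$, cap each probability at 1, and sum over $k$. With Markov's inequality this gives

$$
\mathbb EX_{ja}\le(72w^{-8})^mS_j(t_a,h_a),\qquad\mathbb P(X_{ja}\ge V_a)\le\frac{h_a^2S_j(t_a,h_a)}{40L}.\tag{9}
$$

Suppose the instance is clean but $G_T$ fails. Let $t\ge1$ be the first time at which $G_t$ fails. Then for some loaded $a$, a worker $j\in J_a$ visits $Q_a^\star$ at least $2V_a$ times in its first $K_j(\min\{t,t_a\})$ calls. By (2), $G_{s_j(k)}$ holds for each of these calls. The first $V_a$ visits have indices at most $K_j(t_a)-V_a\le K_j(t_a)-h_a^{-2}$. Hence $X_{ja}\ge V_a$.

Loaded groups are unexplored, so the bounds in (9) sum to at most $0.1$ over loaded $a$ and $j\in J_a$. Together with Lemma 4, this yields $\mathbb P(G_T)\ge0.8$.

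Now take the layer of Lemma 3(b), for which $\beta_a\ge w^8\eta\rho(T)/2$. Apply Lemma 6 with $\delta=\beta_a/60$ to $-\hat\lambda(T)/2$, or to the $u$-block of $\hat\theta_i(T)$. By Lemma 5, with probability at least $0.6$ the instance is clean and the corresponding error in the true run exceeds $\beta_a/60$.

Next take the blank layer $a$ containing worker $i$. On $G_T$, making $2V_a$ visits to $Q_a^\star$ forces $X_{ia}\ge V_a$. Since $\{i\}$ is unexplored at $(T,h_a)$, this has probability at most $0.1$ by (9). By Lemmas 4 and 5, with probability at least $0.6$ the instance is clean and

$$
\|\hat\theta_i(T)-\theta_i^\star\|>b_a/2=w^3\eta\,\varepsilon_i(T)/2.
$$

For each worker we use the larger of its two bounds. Since $w^8\eta\gtrsim L^{-4m-9}$, the law of the instance conditioned on being clean proves the theorem. ∎

## IV. Worked Examples

We now solve (3)–(4) on four families of schedules. The rates below are minimax mean squared errors up to factors $L^{O(m)}$. Put

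$$
q=\frac m{m+2},\qquad\phi(k,r)=\max\{k^{-1/2},(r^m/k)^{1/(m+2)}\}.
$$

Two estimates suffice, for $k\ge1$ and $r\le1$.

**(U)** Suppose the last $k$ delivered calls of worker $j$ have radius at most $r$. Then $S_j\ge\frac k2\min\{1,h/r\}^m$ for $h^2\ge2/k$. An unexplored group $J$ of such workers therefore has $h^2<2/k$ or $h^{m+2}<2r^m/(|J|k)$. Hence $\varepsilon_j\lesssim\phi(k,r)$. If all workers qualify, then $\rho\lesssim\phi(k,rn^{-1/m})$.

**(L)** Suppose worker $j$ has delivered at most $k$ calls, all of radius at least $r$. Then $S_j\le k(h/r)^m$, and $S_j=0$ for $h^2\le1/k$. Hence $\varepsilon_j\gtrsim\phi(k,r)$. If all workers qualify, then $r_i\gtrsim\phi(k,rn^{-1/m})$ for every $i$.

Multiplying $r$ by $C\ge1$ multiplies $\phi$ by at most $C^q$. Since $q<1$, constants stay bounded when these estimates are iterated.

**No synchrony.** Suppose only that every worker has delivered $N$ calls. By (U) with $r=1$, the rates for the decisions and for the price are at most

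$$
N^{-2/(m+2)}\qquad\text{and}\qquad\max\{N^{-1},(nN)^{-2/(m+2)}\}.
$$

By (L), both are attained when $s_j\equiv0$. The first is attained even with instantaneous messages, if half of the workers finish before the others start, because the idle half is unexplored at scale 1. Thus small delays alone do not give the rate $1/N$. The workers' computations must also interleave.

**Growing delays.** Let $K_j(t)=t$ and $s_j(k)=\lfloor(k-1)^\gamma\rfloor$, with $0<\gamma\le1$ and $n$ fixed. Induction with (U) and (L) shows that $\rho(t)$, $r_i(t)$ and $\varepsilon_i(t)$ are all of order $t^{-\zeta}$, where $(m+2)\zeta=1+m\gamma\zeta$. The rate is therefore

$$
t^{-2/(2+m(1-\gamma))}.
$$

The same induction gives $1/t$ whenever $s_j(k)+1$ is at least a constant fraction of $k$. This covers bounded delays and also delays that grow linearly.

**Few broadcasts.** Fix $B\ge0$, and let each worker run $B+1$ phases of $K$ calls, with one exchange between consecutive phases. That is, $K_j(t)=tK$ and $s_j(k)=\lfloor(k-1)/K\rfloor$. Then $\rho(t)\asymp\phi(K,\rho(t-1)n^{-1/m})$, which solves to

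$$
\rho(t)^2\asymp\max\{1/K,(nK)^{-(1-q^t)}\}.
$$

The final decision rate is

$$
\phi(K,\rho(B))^2\asymp\frac1K\max\Big\{1,\frac{(nK)^{q^B}}n\Big\}^q.
$$

Up to logarithms, one broadcast gives the rate $1/K$ exactly when $n\gtrsim K^{m/2}$. With one resource, $B\ge1$ broadcasts suffice exactly when $n\gtrsim K^{1/(3^B-1)}$. No similarity between the workers' costs is needed.

**Late reporters.** Let all workers make $N$ calls and hear every broadcast, so that $s_j(k)=k-1$. Let $n_0$ of them deliver nothing before time $N$, when they deliver everything. Let the others have $K_j(t)=t$.

For $1\le t<N$, induction with (U) and (5) gives $\rho(t)\lesssim n_0/n+t^{-1/2}$. The late group is unexplored at scale 1, so every call of a punctual worker has radius at least $n_0/n$. The final rate of a punctual worker is therefore

$$
\phi(N,n_0/n)^2=\frac1N\max\{1,Nn_0^2/n^2\}^q.
$$

Once $n_0\gg n/\sqrt N$, the stragglers reduce the accuracy of all other workers, even after all their results have arrived.

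## V. Conclusions

For a fixed number of resources, the cost of any asynchronous schedule is given by the recursion (3)–(4), and one algorithm attains it without knowing the schedule in advance.

The result has limits. The gap $L^{O(m)}$ makes it informative only for small $m$, and under the assumptions of [1] their bound is better by logarithmic factors. The lower bound uses a large local dimension, and it makes the expected costs smooth and convex but not the individual sampled losses. The outputs satisfy a hard budget only up to their estimation error. Removing the logarithms and removing A2 remain open.

## Appendix I. Auxiliary Results

**The routine Solve.** Consider a $\mu$-strongly convex function with unbiased stochastic gradients bounded by $G$. The $k$th iterate of projected stochastic gradient descent with steps $1/(\mu k)$ has mean squared distance at most $4G^2/(\mu^2k)$ from the minimizer [19, Lemma 1].

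Apply this to $f_i+\langle p,A_i\cdot\rangle$, with $G=M+\sqrt m$ and accuracy $e=\kappa h<D$. A run of $C/e^2$ calls ends within $e/3$ of $\theta_i(p)$ with probability at least $\frac34$. Make $CL$ independent runs. Return an output that is within $2e/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, more than half of the runs are accurate except with probability at most $1/(2nN^2)$. In that case the returned point is within $e$ of $\theta_i(p)$.

**A martingale inequality** [20, Theorem 3.4]. Suppose martingale differences in a Hilbert space have norms at most $b$, and their conditional second moments sum to at most $v$. Then their sum has norm at least $x$ with probability at most

$$
2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).\tag{10}
$$

**Sufficient conditions for A2.** Let $\psi^*$ be $a$-strongly convex and $-y$ be $b$-strongly monotone on $\Lambda$, with $a,b\ge0$ and $a+b>0$. Write $e=\lambda-\lambda^\star$ and $z=z(\lambda,y(\lambda))$. Then $y(\lambda)+z\in\partial\psi^*(\lambda-z)$ and $y(\lambda^\star)\in\partial\psi^*(\lambda^\star)$. Monotonicity gives

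$$
a\|e-z\|^2+\|z\|^2+b\|e\|^2\le(1+1/\mu)\|z\|\|e\|.
$$

The left side is at least $(\frac a{1+a}+b)\|e\|^2$, which proves the inequality in A2.

## Appendix II. Proof of Lemma 1

Each stage of Clear tests at most $(7\Gamma)^m$ points, and in an $h$-window all stages have $g\ge h$. Since $|P_W|\le(21\Gamma r_W/h)^m$, the window makes at most $(21\Gamma)^m$ probes. Summing the costs of Solve, the window needs at most $C\Gamma^mL/(\kappa h)^2$ calls. For large $C_2$ this is at most $h^{-2}/(2L)$. The number of calls needed is an integer, so it is at most $\lfloor h^{-2}/(2L)\rfloor$, and that many are available.

(a) The summands of (3) are nondecreasing in $k$, and $\pi_W$ is the value of the summand at the first call of $W$. Every call $k\le K_j(t)-h^{-2}$ lies in a window whose successor $W$ is fully delivered, and its summand is at most $\pi_W$. Hence $S_j(t,h)\le\frac12h^{-2}\Pi_j(t,h)$.

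(b) Let $J$ consist of the $k$ members of $I$ with the smallest $S_j(t,h)$. Let $h'$ be the smallest scale above $ng/k$, so that $h'\le h$ and $h'\le2ng/k$. Since $|J|h'/n>g$, admissibility implies that $J$ is not unexplored at $(t,h')$. Therefore

$$
k\max_{j\in J}S_j(t,h)\ge\sum_{j\in J}S_j(t,h')\ge h'^{-2}\ge\frac{k^2}{4n^2g^2}.\qquad∎
$$

## Appendix III. Proof of Lemma 2

At most $nN$ runs of Solve make any call. Replace the output of each run by a draw from its law conditioned on success. The original and modified executions can be coupled to agree with probability at least $1-1/(2N)$. We analyze the modified one.

Let $\bar\theta_{j,h}(p)$ be the mean of $\mathrm{Solve}_j(p,h)$. A probe at $p\in\Lambda_h$ has norm at most $C\kappa h$ and mean

$$
\Delta_{j,h}(p)=\bar\theta_{j,h}(p)-\bar\theta_{j,2h}([p]_{2h}).
$$

Since $\bar\theta_{j,1}=\theta_j^0$, telescoping gives, for $p\in\Lambda_g$,

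$$
\theta_j^0+\sum_{g\le h\le1/2}\Delta_{j,h}([p]_h)=\bar\theta_{j,g}(p),\qquad\|\bar\theta_{j,g}(p)-\theta_j(p)\|\le\kappa g.\tag{11}
$$

For an $h$-window $W$ of worker $j$ and $p\in\Lambda_h$, let $U_W(p)$ be its probe at $p$, or zero if there is none. Put

$$
E_W(p)=U_W(p)-\pi_W\mathbf 1\{p\in P_W\}\Delta_{j,h}(p).
$$

Order the windows by the time of the message they use, breaking ties in a fixed way. By (2), $c_W$ depends only on earlier windows and on the runs of Solve in its own step 2. Given these, each point of $P_W$ is probed with probability $\pi_W$, using fresh samples. So the $E_W(p)$ are martingale differences, whether or not the windows are centered. They have norm at most $C\kappa h$ and conditional second moment at most $C\kappa^2h^2\pi_W$. The quantities $\pi_W$, $\Pi_j$ and $I_h$ depend only on the schedule.

Write $E_{j,h}=\Pi_j(t,h)^{-1}\sum_WE_W([p]_h)$, where the sum is over the $h$-windows of $j$ delivered by time $t$.

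For (a), consider the martingale sum $\frac1n\sum_h\sum_{j\in I_h}A_jE_{j,h}$. By Lemma 1, a retained worker of rank $k>ng/h$ has $\Pi_j(t,h)\ge h^2k/(4n^2g^2)$. Each increment therefore has norm at most $C\kappa ng^2/(hk)\le C\kappa g$. The conditional second moments sum to at most

$$
\sum_h\sum_{j\in I_h}\frac{C\kappa^2h^2}{n^2\Pi_j(t,h)}\le C\kappa^2g^2\sum_h\sum_{k\le n}\frac1k\le CL^2\kappa^2g^2.
$$

For (b), consider $\sum_hE_{i,h}$. Since $g>\varepsilon_i(t)$, we have $\Pi_i(t,h)\ge h^2S_i(t,g)\ge h^2/g^2$ for $h\ge g$. The increments have norm at most $C\kappa g$, and the conditional second moments sum to at most $CL\kappa^2g^2$.

These sums depend on $t$ only through $(K_j(t))_j$, which takes at most $nN+1$ values. Counting also the choices of $I$ or $i$, of $g\ge2^{-L}$ and of $p$, there are at most $e^{CL}$ sums. By (10) and a union bound, with probability at least $1-1/(2N)$ all sums of the first kind are at most $CL^{3/2}\kappa g$ in norm, and all of the second kind at most $CL\kappa g$.

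Finally, assume the hypotheses of the lemma. For a delivered $h$-window with $h\ge g$,

$$
\|[p]_h-c_W\|_\infty\le\kappa h+5\Gamma\kappa g+4\Gamma\kappa r_W\le10\Gamma\kappa r_W.
$$

Thus $[p]_h\in P_W$, and $E_{j,h}=\hat\Delta_{j,h}(t,p)-\Delta_{j,h}([p]_h)$. With (11), this proves (b). In (a), the removed workers add a bias of at most $\frac1n\cdot\frac{ng}h\cdot C\kappa h=C\kappa g$ at each of at most $L$ scales. This proves (a). ∎

## Appendix IV. Proof of Lemma 3

Fix $g\in\{\frac12,\dots,2^{-L}\}$. Since $r_i(0)=(n-1)/n\ge g$, each worker $i$ has a last time $t_i\le T$ with $r_i(t_i)\ge g$. Let $(J_i,h_i)$ attain $r_i(t_i)$, and let $i_0$ maximize $t_i$.

- If $|J_{i_0}|\ge2$, split $J_{i_0}$ into two disjoint parts of size at least $|J_{i_0}|/3$. Take each part as a layer, with scale $h_{i_0}$ and time $t_{i_0}$.
- If $J_{i_0}=\{j\}$, take the layers $(J_{i_0},h_{i_0},t_{i_0})$ and $(J_j,h_j,t_j)$.

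In either case, for every $i$, one of the two layers has $i\notin J_a$, $t_a\ge t_i$ and $|J_a|h_a/n\ge g/3$. Given $i$ and $t$, choose $g$ with $g\le r_i(t)<2g$. Then $t\le t_i$, and (a) follows. One more layer, attaining $\rho(T)$, gives (b). ∎

## Appendix V. Proof of Lemma 4

*Regularity.* At any point of $\mathcal C$, at most one cell per layer contributes to (7). For that cell, $\|x_a\|\le\delta_a$ and $\|v_a-wo_Q\|\le C\delta_a$.

In $f_j$, the key term has Hessian of norm at most $Cb_a/(w^2\delta_a)=Cw$. The payload term has Hessian of norm at most $C\alpha_a\delta_a/b_a^2\le Cw$ and gradient of norm at most $Cw^4\delta_a$. Since $\|\hat\sigma_{jQ}\|=\sqrt{8V_a}\le4/\delta_a$, the sampled key term has gradient of norm at most $Cw^2$. There are at most $4L$ layers, so for small $c_0$,

$$
\tfrac12I\preceq\nabla^2f_j\preceq\tfrac32I,\qquad\|\nabla\ell_j(\theta;Z)-\theta\|\le\tfrac12\qquad\text{on }\mathcal C.
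$$

Also $AA^\top=\frac14(1+Rw^2)I$ with $Rw^2\le1$. This proves A1 and smoothness.

*The solution.* Suppose (8) holds. Give worker $j$ the decision

$$
u=u^\star,\qquad v_a=wu^\star-\alpha_a\xi_{Q_a^\star}\mathbf 1\{j\in J_a\},\qquad x_a=b_a\sigma_{jQ_a^\star}\mathbf 1\{j\in J_a\}.
$$

For small $c_0$, it lies in $\mathcal C$ and $-2u^\star\in\Lambda$. At this decision the active factors $\chi_Q$ and $\omega$ equal 1 and have zero gradient, so $\nabla f_j=2A^\top u^\star$. It is therefore the response to the price $-2u^\star$. Equation (8) says that the total demand is zero. Hence these decisions form the unique solution of (1), and there is at most one point $u^\star$ as in (8).

*Condition A2.* Since $0\in\mathcal C$, strong convexity gives $\|\theta_j(\lambda)\|\le2(\frac12+\sqrt m)<4\sqrt m$ for $\lambda\in\Lambda$. The other constraints of $\mathcal C$ are invariant under translations in the range of $A^\top$. Therefore $A\nabla f_j(\theta_j(\lambda))=-AA^\top\lambda$, and smoothness gives $\|\theta_j(\lambda)-\theta_j(\lambda')\|\ge\frac13\|\lambda-\lambda'\|$. By strong convexity,

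$$
-\langle y(\lambda)-y(\lambda'),\lambda-\lambda'\rangle\ge\frac1{2n}\sum_j\|\theta_j(\lambda)-\theta_j(\lambda')\|^2\ge\frac1{18}\|\lambda-\lambda'\|^2.
$$

Here $z(\lambda,y)=-y$, so A2 follows.

*Probability.* Fix the grids. For each choice $(Q_a)_a$ of one cell per layer, consider the event that $\sum_a\beta_a\xi_{Q_a}$ lies in the core of every $Q_a$. By uniqueness, these events are disjoint. The law of the sum does not depend on the cells chosen. So the probabilities add up to the probability that one independent vector with this law lies in a core of every layer. Averaging over the shifts gives $(1-w)^{mR}\ge1-4mc_0\ge0.9$. ∎

## Appendix VI. Proof of Lemma 5

A call visits exactly one cell in each layer. We may therefore generate the noise by drawing in advance, for each pair $(j,Q)$, an independent sequence of uniform block indices, one for each successive visit. We use this representation here and in Appendix VII.

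Fix $j\in J_a$ and a cell $Q$ of layer $a$. Let $x$ be the $x_a$-block of a given query of $j$, or of $\hat\theta_j(T)$, in the masked run. Let $U$ be the event that $j$ has made fewer than $2V_a$ visits to $Q$ before that query, or in total for the output.

Call a coordinate of $\sigma_{jQ}$ *fresh* if it lies outside the first $2V_a$ blocks drawn for $(j,Q)$. At least $3d_a/4$ coordinates are fresh. Condition on all randomness except their values. On $U$, no answer on which $x$ depends involves them. By induction over those answers, the event $U$ and the value of $x$ on $U$ are determined by the conditioning.

Each coordinate where $x$ does not have the sign of $\sigma_{jQ}$ contributes at least $1/d_a$ to $\|x/b_a-\sigma_{jQ}\|^2$. So $\|x/b_a-\sigma_{jQ}\|\le\frac12$ allows at most $d_a/4$ such coordinates. Their expected number among the fresh coordinates is at least $3d_a/8$. By Hoeffding's inequality,

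$$
\mathbb P\big(U,\ \|x-b_a\sigma_{jQ}\|\le b_a/2\big)\le e^{-d_a/32}.
$$

The number of queries, outputs and cells is bounded independently of the $d_a$ and of the algorithm. For large $d_a$, with probability at least $0.9$ none of these events occurs. Then every deleted payload term vanishes near the corresponding query, and by induction the two runs coincide. ∎

## Appendix VII. Proof of Lemma 6

We may assume $\delta\le\beta_a/6$, so that $\delta<\delta_a$. Fix a cell $Q$ of layer $a$. Let $U_Q$ be the event that every $j\in J_a$ visits $Q$ fewer than $2V_a$ times in its first $K_j(t)$ calls.

Consider the calls delivered by time $t$ and, if $\tilde u$ comes from a query of worker $i$, that worker's earlier calls. By (2) and monotonicity, each query in this set depends only on answers in the set. On $U_Q$, none of these answers involves $\xi_Q$: it is masked for workers in $J_a$ and absent for all others. By induction over the calls, the event $U_Q$ and the value of $\tilde u$ on $U_Q$ do not depend on $\xi_Q$.

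Condition on all randomness except $\xi_Q$. On the set of points $u$ that lie in a core of every layer, define

$$
F(u)=u-\sum_{a'\ne a}\beta_{a'}\xi_{Q_{a'}(u)},
$$

where $Q_{a'}(u)$ is the cell of layer $a'$ containing $u$. This function does not depend on $\xi_Q$. Distinct cores of layer $a'$ are at least $w\delta_{a'}$ apart in the sup norm, and $\beta_{a'}\le w^8\delta_{a'}$. Each term of the sum is therefore $2w^7$-Lipschitz, and $F$ is 2-Lipschitz in that norm.

If the instance is clean and $Q_a^\star=Q$, then (8) reads $\beta_a\xi_Q=F(u^\star)$. On $U_Q$, the further condition $\|u^\star-\tilde u\|_\infty\le\delta$ confines $\xi_Q$ to a set of sup-norm diameter at most $4\delta/\beta_a$ that is determined by the conditioning. This has conditional probability at most $(2\delta/\beta_a)^m$. It is possible only if $Q$ is within $\delta$ of $\tilde u$.

Since $t\le t_a$, the event $G_t\cap\{Q_a^\star=Q\}$ implies $U_Q$. At most $3^m$ cells are within $\delta$ of any point. Summing over $Q$,

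$$
\mathbb P\big(G_t,\ \|\tilde u-u^\star\|_\infty\le\delta\big)\le\Big(\frac{2\delta}{\beta_a}\Big)^m\sum_Q\mathbb P\big(U_Q,\ \operatorname{dist}_\infty(\tilde u,Q)\le\delta\big)\le\Big(\frac{6\delta}{\beta_a}\Big)^m.\qquad∎
$$
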